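# SAR models with specific spatial coefficients and partially observed outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many outcome series are needed to estimate all $n$ region-specific coefficients in the spatial autoregressive (SAR) panel of Cruz, Romero and Melo (2025). An independent normal covariate is recorded in every region for $T$ periods, the outcome is recorded only in a chosen subset, and the innovations may be heteroskedastic. On the rook grid with $|\rho_j|\le b$ and fixed $b\in[1/2,1)$, uniform root-$T$ estimation is possible exactly when every region has an observed neighbor. This takes $n/4+O(\sqrt n)$ series. On large grids, far fewer are needed if $|\rho_j|\ge a$ for a fixed $a\in(0,1/6]$. For positive coefficients, the number needed for consistency has order $n/(\log T)^2$. For coefficients of unknown sign, with $b$ approaching one slowly, it is $n/\log T$ up to a factor $\log\log T$. The last lower bound comes from coefficients whose spillovers cancel exactly on an arbitrary sparse set of regions.

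## 1. Introduction

Spatial autoregressive models (Cliff and Ord, 1973) relate the outcome of a region to the outcomes of its neighbors. Cruz, Romero and Melo (2025) give every region its own coefficient. With one covariate, their model is

$$y_{it}=\sum_{j=1}^n\rho_jw_{ij}y_{jt}+\beta x_{it}+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$

where the $w_{ij}$ are known weights and $\rho_j\in(-1,1)$ is the influence exerted by region $j$. They propose a likelihood estimator and a heteroskedasticity-robust estimator, state root-$T$ limit theorems, and simulate on rook grids. Both estimators use all $n$ outcome series. However, $\rho_j$ leaves a trace in the outcomes of other regions, which raises the question of how far this requirement can be reduced.

Heterogeneous coefficients with fully observed outcomes were also studied by Peng (2019) and Aquaro et al. (2021). LeSage and Pace (2004) and Wang and Lee (2013) treated missing outcomes with a single spatial coefficient. Ata et al. (2018) estimated the influence among the observable agents of a network that has latent ones.

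The closest work is in system identification. Hendrickx et al. (2019) characterized the sets of measured nodes that identify a network with generic edge weights, and van Waarde et al. (2020) did so for all admissible nonzero weights. These results treat every edge as a free parameter and assume that the response of the measured nodes is known exactly. Tsiamis and Pappas (2021) showed that attenuation along a chain can force exponentially long samples.

None of these works gives the number of regions that must be observed in model (1), or its dependence on $T$. Here that number is studied for an independent normal covariate recorded everywhere. Fix $0<a\le1/6$, let $1/2\le b\le1-T^{-1/8}$, and take a rook grid whose side is at least a large multiple of $\log T$. The number of series needed to estimate every coefficient with vanishing worst-case mean squared error is as follows.

| Coefficients | Necessary | Sufficient |
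|---|---|---|
| $\lvert\rho_j\rvert\le b$ | $n/4$ | $n/4+O(\sqrt n)$ |
| $a\le\rho_j\le b$ | $cn/(\log T)^2$ | $Cn/(\log T)^2$ |
| $a\le\lvert\rho_j\rvert\le b$, with $b\ge1-(\log\log T)^{-2}$ | $cn/(\log T\log\log T)$ | $Cn/\log T$ |

The lower bounds hold for every choice of observed regions and every estimator. The last one is the main result. Together with the second row, it shows that not knowing the signs changes the power of $\log T$.

## 2. SAR models with partially observed outcomes

A *map* is a connected graph on $n\ge2$ regions with degrees $d_i\le\Delta$. The weights are $w_{ij}=1/d_i$ for neighbors $i\sim j$ and zero otherwise. The *grid* is $\{1,\dots,m\}^2$ with rook contiguity, so $n=m^2$. With $\mathbf P=\operatorname{diag}(\rho_1,\dots,\rho_n)$, model (1) reads

$$\mathbf Y_t=\mathbf G(\beta\mathbf x_t+\boldsymbol\epsilon_t),\qquad\mathbf G=(\mathbf I-\mathbf{WP})^{-1}.$$

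The data are all the $x_{it}$, together with the $y_{st}$ for $s$ in a set $S$ of *observed* regions.

**Assumption 1.** The $x_{it}$ are independent standard normal variables. The vectors $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T$ are independent of each other and of the covariates. Moreover, $\beta\ne0$ and $\mathbb E\epsilon_{it}^2\le\sigma^2\beta^2$ for a fixed $\sigma\ge1$.

The innovations need not be centered, so they can absorb an intercept or bounded fixed effects. For $0<a\le1/6$ and $1/2\le b<1$, let

$$\Theta_0=[-b,b]^n,\qquad\Theta_+=[a,b]^n,\qquad\Theta_\pm=\{\boldsymbol\rho:a\le|\rho_j|\le b\text{ for all }j\}.$$

The minimax risk is

$$\mathcal R(S,\Theta)=\max_k\ \inf_{\hat\rho_k}\ \sup\ \mathbb E(\hat\rho_k-\rho_k)^2,$$

where the supremum is over $\boldsymbol\rho\in\Theta$ and all slopes and innovations allowed by Assumption 1. Positive constants $c,C$ depend only on $a,\sigma,\Delta$.

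Fix a region $k$ and define

$$\mathbf u=\mathbf{GWe}_k,\qquad\mathbf v=\mathbf e_k+\mathbf{Pu}.$$

The vector $\mathbf u$ is the response of the map to a unit of influence sent by $k$. It satisfies $\mathbf u=\mathbf{Wv}$, and

$$v_i=\rho_iu_i=\rho_i(\mathbf{Wv})_i\qquad(i\ne k).\tag{2}$$

Hence $|v_i|$ is largest at $i=k$. In particular $|u_k|\le|v_k|$, and $v_k=1+\rho_ku_k$ gives $|v_k|\ge1/2$.

Let $\xi_{kt}=\sum_iw_{ik}x_{it}$. Since $\mathbf G=\mathbf I+\mathbf{GWP}$, every $s\ne k$ satisfies

$$\mathbb E(y_{st}\xi_{kt})=\beta u_s,\qquad\mathbb E(y_{st}x_{kt})=\rho_k\beta u_s.\tag{3}$$

Thus $\rho_k$ is the slope in a regression of $x_{kt}$ on $\xi_{kt}$ that uses the *outcome* of another region as an instrument. For a nonempty $J\subseteq S\setminus\{k\}$, this gives the following method:

1. Compute $\hat{\mathbf p}=T^{-1}\sum_t(y_{st}x_{kt})_{s\in J}$ and $\hat{\mathbf q}=T^{-1}\sum_t(y_{st}\xi_{kt})_{s\in J}$.
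2. Take as $\hat\rho_k$ a minimizer of $\|\hat{\mathbf p}-r\hat{\mathbf q}\|$ over $r\in[-1,1]$.

**Theorem 1.** *Under Assumption 1, the following hold on any map, for any $\Theta\subseteq\Theta_0$ and $\boldsymbol\rho\in\Theta$.*

1. *The estimator satisfies*
$$\mathbb E(\hat\rho_k-\rho_k)^2\le\frac{C|J|}{T(1-b)^2\|\mathbf u_J\|^2}.$$
2. *If $\boldsymbol\rho'\in\Theta$ differs from $\boldsymbol\rho$ only at $k$, and $\|\mathbf u_S\|^2\le c(1-b)^4/T$, then $\mathcal R(S,\Theta)\ge(\rho'_k-\rho_k)^2/8$.*

*Proof.* Let $\mathbf p,\mathbf q$ be the means of $\hat{\mathbf p},\hat{\mathbf q}$, and let $E=\|\hat{\mathbf p}-\mathbf p\|+\|\hat{\mathbf q}-\mathbf q\|$. By (3), $\mathbf q=\beta\mathbf u_J$ and $\mathbf p=\rho_k\mathbf q$. Therefore

$$|\hat\rho_k-\rho_k|\,\|\mathbf q\|\le\|\hat{\mathbf p}-\hat\rho_k\hat{\mathbf q}\|+E\le\|\hat{\mathbf p}-\rho_k\hat{\mathbf q}\|+E\le2E.$$

The absolute row sums of $\mathbf G$ are at most $1/(1-b)$. By Minkowski's inequality, $y_{st}x_{kt}$ and $y_{st}\xi_{kt}$ have second moments at most $C\beta^2/(1-b)^2$. Independence over $t$ proves part 1.

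For part 2, take $\beta=1$ and independent standard normal innovations. The observations of one period are $\mathbf L(\mathbf x_t^\top,\boldsymbol\epsilon_t^\top)^\top$ for a matrix $\mathbf L$, and have covariance $\boldsymbol\Sigma=\mathbf{LL}^\top$. Primes refer to $\boldsymbol\rho'$.

Conjugation by $\operatorname{diag}(\sqrt{d_i})$ fixes $\mathbf P$ and turns $\mathbf W$ into a symmetric matrix of norm one. Hence $\|\mathbf W^j\|\le\sqrt\Delta$, and $\|\mathbf G\|,\|\mathbf G'\|\le\sqrt\Delta/(1-b)$. The resolvent identity gives

$$\mathbf G'-\mathbf G=(\rho_k'-\rho_k)\,\mathbf u\,\mathbf e_k^\top\mathbf G',$$

so that

$$\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|_F\le(\|\mathbf L\|+\|\mathbf L'\|)\|\mathbf L'-\mathbf L\|_F\le\frac{C\|\mathbf u_S\|}{(1-b)^2}.$$

The linear map from $(\mathbf x_t,\mathbf Y_t)$ to $(\mathbf x_t,\boldsymbol\epsilon_t)$ has bounded norm. So the covariance of $(\mathbf x_t,\mathbf Y_t)$ and its principal submatrices have eigenvalues bounded away from zero. The symmetrized Kullback–Leibler divergence between the two samples is therefore

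$$\frac T2\operatorname{tr}\left[\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma'-\boldsymbol\Sigma)\boldsymbol\Sigma'^{-1}(\boldsymbol\Sigma'-\boldsymbol\Sigma)\right]\le\frac{CT\|\mathbf u_S\|^2}{(1-b)^4}.$$

For small $c$, Pinsker's inequality shows that the two densities satisfy $\int\min(f,f')\ge1/2$. The average of the two risks of any estimator is at least $\frac14(\rho_k'-\rho_k)^2\int\min(f,f')$. $\square$

The condition $\mathbf u_S\ne\mathbf 0$ is the analogue in model (1) of the rank condition of Hendrickx et al. (2019, Lemma 5.1). It remains to find how small $\mathbf u_S$ can be over each parameter set.

### 2.1. SAR models with unrestricted coefficients

**Theorem 2.** *Under Assumption 1:*

1. *On any map, if some region has no observed neighbor, then $\mathcal R(S,\Theta_0)\ge1/32$ for every $T$.*
2. *On the grid, if every region has an observed neighbor, then $\mathcal R(S,\Theta_0)\le C/\{T(1-b)^4\}$. The smallest such $S$ has between $n/4$ and $n/4+C\sqrt n$ elements.*
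3. *On any map, the same risk bound holds if every region has at least half of its neighbors observed. No smaller fraction suffices for all maps and all $b<1$.*

*Proof.* At $\boldsymbol\rho=\mathbf 0$, the vector $\mathbf u=\mathbf{We}_k$ is supported on the neighbors of $k$. Part 1 follows from Theorem 1 with $\rho'_k=1/2$.

Now let $B$ be a nonempty set of observed neighbors of $k$. Let $\phi_i$ be the probability that simple random walk from $i$ reaches $k$ before $B$. The effective conductance between $k$ and $B$ is

$$\mathcal C=\sum_{s\in B}\sum_{i\sim s}\phi_i=\sum_{i\sim k}(1-\phi_i)\le d_k.$$

Put $\eta=\max_{s\in B}|u_s|$. By (2), $|\mathbf v|$ is subharmonic away from $k$ and is at most $\eta$ on $B$. The maximum principle gives $|v_i|\le|v_k|\phi_i+\eta$. Using (2) again improves this to $|v_i|\le b|v_k|\phi_i+\eta$ for $i\ne k$. Summing $v_k=d_su_s-\sum_{i\sim s,\,i\ne k}v_i$ over $s\in B$ yields

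$$|B||v_k|\le2\Delta|B|\eta+b|v_k|(\mathcal C-|B|).$$

If $\mathcal C\le2|B|$, it follows that $\eta\ge(1-b)/(4\Delta)$. Theorem 1 with $J=B$ then gives the risk bound.

The condition $\mathcal C\le2|B|$ holds whenever $|B|\ge d_k/2$. On the grid it also holds for a single neighbor. Indeed, adjacent vertices of $\mathbb Z^2$ have effective conductance 2, and deleting edges cannot increase it (Lyons and Peres, 2016).

A region of the grid has at most four neighbors, so $|S|\ge n/4$ is necessary. Every point of $\mathbb Z^2$ has exactly one neighbor in

$$\{(i_1,i_2):i_2\text{ even},\ i_1+i_2\equiv0\text{ or }1\pmod4\}.$$

This pattern together with the border of the grid gives the upper bound on $|S|$. The count is the known one for total domination (Gravier, 2002).

Finally, take a clique $\{k\}\cup S$ with $|S|=q$, and add $q+2$ regions, each joined to the whole clique and to nothing else. Every region has at least a fraction $(q-1)/(2q+2)$ of its neighbors observed. Give the added regions the coefficient $-(q+1)/(q+2)$ and the clique the coefficient zero. Then $\mathbf v$ equals $1$ at $k$, $0$ on $S$ and $-1/(q+2)$ elsewhere. Thus $\mathbf u_S=\mathbf 0$, and by Theorem 1 the risk does not tend to zero when $b\ge(q+1)/(q+2)$. Letting $q$ grow completes part 3. $\square$

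For fixed $b$, the root-$T$ rate therefore survives the removal of about three quarters of the outcome series of a large grid, and no more.

### 2.2. SAR models with positive coefficients

A zero coefficient stops the influence that passes through its region. When zeros are excluded, distant outcomes become informative and the length of the panel matters.

**Assumption 2.** The map is the grid, $b\le1-T^{-1/8}$, and both $T$ and $m/\log T$ exceed a sufficiently large constant.

**Theorem 3.** *Under Assumptions 1 and 2, some $S$ with $|S|\le Cn/(\log T)^2$ has $\mathcal R(S,\Theta_+)\le T^{-1/2}$. Every $S$ with $|S|\le cn/(\log T)^2$ has $\mathcal R(S,\Theta_+)\ge1/72$.*

*Proof.* Let $R=\lfloor c\log T\rfloor$, and observe the regions whose two coordinates are multiples of $R$. Every $k$ has an observed $s\ne k$ within distance $2R$. All terms of $\mathbf u=\sum_{j\ge0}(\mathbf{WP})^j\mathbf{We}_k$ are nonnegative, so a shortest path gives $u_s\ge(a/4)^{2R}$. By Theorem 1 the risk is at most $C(4/a)^{4R}T^{-3/4}$, which is at most $T^{-1/2}$ for small $c$.

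For the lower bound, let $R=\lceil2\log T\rceil$. If $|S|<n/(5R^2)$, some $k$ is farther than $R$ from $S$. When all coefficients equal $1/6$, the same series gives $\|\mathbf u_S\|\le C6^{-R}$. Apply Theorem 1 with $\rho_k'=1/2$. $\square$

### 2.3. SAR models with nonzero coefficients of unknown sign

**Theorem 4.** *Under Assumptions 1 and 2, there are absolute constants $h_0,C_1$ such that:*

1. *Some $S$ with $|S|\le Cn/\log T$ has $\mathcal R(S,\Theta_\pm)\le T^{-1/2}$.*
2. *If $h\ge h_0$ is an integer and $b\ge1-h^{-2}$, then $\mathcal R(S,\Theta_\pm)\ge1/8$ for every $S$ with*
$$|S|\le\frac{cn}{h(\log T)^{1+C_1/h}}.$$

At this density every region can be within distance about $\sqrt{\log T}$ of $S$, so attenuation does not explain the lower bound. Instead, spillovers must be made to cancel at all nearby observed regions, however these are arranged.

Distances in the plane are taken in the $\ell^1$ norm, and lattice points are called *sites*. A *diamond* is a closed ball with integer radius and center in $(\mathbb Z+\frac12)^2$.

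**Proposition 1.** *There are absolute constants $h_0\ge C_1$ with the following property. Let $h\ge h_0$ be an integer and let $Z$ be a set of $N$ sites. Then $Z$ is covered by disjoint diamonds, each meeting $Z$ and of radius at least $3h$, whose radii sum to at most $C_1hN^{1+C_1/h}$, and for which the following holds.*

*Let $U$ be the set of sites within distance $h$ of these diamonds. If $U$ lies in the interior of the grid and $k\notin U$ is a region, there are a vector $\mathbf g$ and coefficients $(\rho_i)_{i\ne k}$ such that*

$$g_k=1,\qquad\mathbf g_Z=\mathbf 0,\qquad g_i=\rho_i(\mathbf{Wg})_i\quad(i\ne k).$$

*The coefficients satisfy $1/6\le|\rho_i|\le1-h^{-2}$, and $\rho_i=1/6$ outside $U$.*

*Proof.* See Appendices A–C. $\square$

*Proof of Theorem 4.* Part 1 quantifies the standard unique continuation from two adjacent columns (see Peyerimhoff et al., 2017). Let $R=\lfloor c\log T\rfloor$, and observe the columns whose index is $0$ or $1$ modulo $R$. On at least one side of $k$, say the right, an observed pair of adjacent columns begins between $1$ and $R$ columns away.

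Let $i$ be a region to the left of this pair and not to the left of $k$. Let $j\ne k$ be its right neighbor. By (2),

$$v_i=\frac{d_jv_j}{\rho_j}-\sum_{l\sim j,\ l\ne i}v_l.$$

Hence some region $i'$ within distance 2 of $i$, and one or two columns further right, has $|v_{i'}|\ge(a/7)|v_i|$. Starting from $k$, at most $R$ such steps lead to a region $s$ of the pair with

$$|u_s|\ge|v_s|\ge\tfrac12(a/7)^R.$$

Let $J$ consist of the observed regions other than $k$ within distance $2R$ of $k$. Theorem 1 bounds the risk by $CR^2(7/a)^{2R}T^{-3/4}$, which is at most $T^{-1/2}$ for small $c$.

For part 2, let $R=\lceil2\log T\rceil$. The grid contains at least $n/(CR^2)$ disjoint balls of radius $3R$. One of them, with center $o$, contains at most $C|S|R^2/n$ observed regions. Let $Z$ be the set of observed regions within distance $2R$ of $o$. Then

$$N=|Z|\le CcR^{1-C_1/h}/h.$$

For small $c$, this gives $N\le R$, and the radii in Proposition 1 sum to at most $R/6$.

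The $h$-neighborhood of a diamond of radius $r\ge3h$ has diameter at most $3r-1$. Therefore $U$ lies in the interior of the grid, and it meets at most $R/2$ of the spheres centered at any given site. In particular, there is a region $k\notin U$ within distance $R$ of $o$. All observed regions within distance $R$ of $k$ belong to $Z$, and $k$ itself is unobserved.

Take $\mathbf g$ and the coefficients from Proposition 1. Let $M_j$ be the maximum of $|g_i|$ over regions at distance at least $j$ from $k$. Since all $|\rho_i|<1$, a nonzero maximum is attained at distance exactly $j$. Thus $M_0=1$, and $M_j\le M_{j-1}/6$ whenever the sphere of radius $j$ misses $U$. It follows that $M_j\le6^{R/2-j}$.

Set $\rho_k=1/2$. Then $\mathbf v=\mathbf g/\{1-(\mathbf{Wg})_k/2\}$, so $|u_s|\le6|v_s|\le12|g_s|$ for $s\ne k$. Because $\mathbf g$ vanishes on $Z$,

$$\|\mathbf u_S\|^2\le144\sum_{j>R}4j\,6^{R-2j}\le CR\,6^{-R}\le T^{-3}.$$

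Theorem 1 with $\rho_k'=-1/2$ completes the proof. $\square$

**Corollary 1.** *Under Assumptions 1 and 2, suppose $b\ge1-(\log\log T)^{-2}$. Then the smallest $S$ with $\mathcal R(S,\Theta_\pm)<1/8$ satisfies*

$$\frac{cn}{\log T\,\log\log T}\le|S|\le\frac{Cn}{\log T}.$$

*Proof.* Take $h=\lfloor\log\log T\rfloor$ in Theorem 4, so that $(\log T)^{C_1/h}$ is bounded. $\square$

For a fixed $b$ close to one, the choice $h=\lfloor(1-b)^{-1/2}\rfloor$ gives the exponent $1+O(\sqrt{1-b})$ in the lower bound. The separation from the exponent 2 of Theorem 3 therefore also holds on a fixed parameter set.

## 3. Application

Cruz, Romero and Melo (2025) analyze the 48 contiguous United States and obtain their most negative estimates for Washington and Maine. Theorem 2 shows where the information about these coefficients lies.

The only neighbor of Maine is New Hampshire. Without the New Hampshire series, Maine's coefficient cannot be estimated uniformly over $\Theta_0$, even from the other 47 series. In contrast, the series of Maine and Washington can both be removed, because every state keeps at least half of its neighbors. All 48 coefficients then remain estimable at the root-$T$ rate. These are statements about the map under Assumption 1, which is not claimed for the homicide data.

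## 4. Conclusions

When an independent normal covariate is recorded everywhere, the model does not require all its outcome series. On the grid, about a quarter of them is necessary and sufficient if coefficients may vanish. If they are bounded away from zero, a longer panel can replace observed regions, but only at a logarithmic rate whose exponent depends on whether the signs are known.

The bounds for unknown signs do not match exactly. The factor $\log\log T$ in Corollary 1 remains open, as does the exact exponent for fixed $b$. The constants in the construction are large and have not been optimized.

## Appendix A. A Harnack inequality along paths

In the appendices all constants are absolute, $h$ is sufficiently large, and $\theta_0=1-h^{-2}$.

The discrete Harnack inequality (Lawler, 1991, Theorem 1.7.2) is used in the following form. Suppose a function on $\mathbb Z^3$ is harmonic on a Euclidean ball, and nonnegative on the ball and its neighbors. Then its values on the concentric ball of half the radius are within a constant factor of one another.

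**Lemma 1.** *Let $\Omega$ be a set of interior sites of the grid. Suppose that $\mathbf g$ is positive on $\Omega$ and its neighbors, and that $\mathbf g=\theta_0\mathbf{Wg}$ on $\Omega$. Let $z_0,\dots,z_\ell$ be a lattice path such that, for each $t<\ell$, all sites within distance $\varrho_t=\frac12\min\{t,\ell-t,h\}$ of $z_t$ lie in $\Omega$. Then*

$$g_{z_\ell}\le\exp\{C_2(\log h+\ell/h)\}\,g_{z_0}.$$

*Proof.* The equation gives $g_{z_{t+1}}\le(4/\theta_0)g_{z_t}$. Define $\alpha=\arccos(3-2/\theta_0)$, so that $\alpha\sim2/h$. The function $(z,j)\mapsto g_z\cos(\alpha j)$ is harmonic on $\Omega\times\mathbb Z$, and $\cos(\alpha j)>0$ for $|j|\le h/4+1$. Harnack's inequality in the ball of radius $\varrho_t/2$ about $(z_t,0)$ gives $g_z\le Cg_{z_t}$ for $z$ within distance $\varrho_t/4$ of $z_t$.

Thus $t$ can be advanced by $\max\{1,\lfloor\varrho_t/4\rfloor\}$ at the cost of a constant factor. The end of the path is reached after $O(\log h+\ell/h)$ advances. $\square$

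## Appendix B. Covering by sealed diamonds

A solution can vanish inside a diamond if it has alternating signs and constant magnitude on the surrounding ring. Fernández-Bertolin and Vega (2017) use cancellation on a ring for one diamond of fixed size. Here the diamonds can be large, and the incoming solution is far from constant around them. It will be flattened gradually by a sequence of rings that avoid $Z$. Points of $Z$ lying between two rings are enclosed in smaller diamonds and treated recursively.

For a diamond $D$ of radius $r$, the *depth* of a point is $r$ minus its distance from the center. The *core* $D^\circ$ consists of the points of depth at least $3h$. Put $A=264C_2$.

A diamond $D$ of radius $r$ is called *sealed* if there are diamonds $D=D_0,\dots,D_q$, with radii $r_i\ge6h$ and $q\ge Ar/h^2$, such that:

- $Z\cap D_i\subseteq D_i^\circ$ for all $i\le q$.
- For $i<q$, the core $D_i^\circ$ contains $D_{i+1}$ and a possibly empty family $\mathcal F_i$ of sealed diamonds. These *children* of $D_i$ are pairwise disjoint and cover $Z\cap D_i$.
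- For $i<q$, the radii in $\mathcal F_i$ sum to at most $r_i-r_{i+1}$.

The definition is by recursion on the radius. The next proof adapts the growing and merging procedures of Goemans and Williamson (1995) and Sandier (1998).

**Lemma 2.** *The set $Z$ is covered by disjoint sealed diamonds, each meeting $Z$, whose radii sum to at most $C_1hN^{1+C_1/h}$.*

*Proof.* Assume $N\ge1$. Two intersecting diamonds of radii $r,r'$ lie in a diamond of radius $r+r'$, centered on a shortest lattice path between their centers.

Maintain a family of diamonds covering $Z$, each marked open or sealed. Start with one open diamond of radius $3h$ around each point of $Z$. At the start of round $j=0,1,\dots$, all open members will have radius at least $\lambda=3h2^j$.

During the round, select an open member $D$ of radius less than $2\lambda$. Write $D^+$ for the concentric diamond whose radius is larger by $3h$, and repeat these steps:

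1. If $D^+$ meets another member $D'$, replace $D$ and $D'$ by a diamond containing $D^+\cup D'$, whose radius is the sum of theirs. Call it $D$.
2. Otherwise, replace $D$ by $D^+$. This is a *free step*.

Stop as soon as the radius reaches $2\lambda$, and leave $D$ open. If $\lceil2A\lambda/h^2\rceil+1$ free steps are completed while the radius is still below $2\lambda$, stop and mark $D$ sealed. Such runs are repeated until no open member has radius below $2\lambda$.

A member marked sealed is disjoint from all other members at that moment, so the marked members are pairwise disjoint. Moreover, they satisfy the definition. Merging with an open member raises the radius to at least $2\lambda$, so a run ending with a mark merges only sealed members. The results of its free steps, in reverse order, form $D_0,\dots,D_q$. The members merged between two free steps form $\mathcal F_i$. The covering conditions hold because the family always covers $Z$ and a free step meets no other member. The condition on radii holds because radii add at each merge.

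Let $L$ be the sum of the radii plus $3h$ times the number of members. Initially $L=6hN$. A merge leaves $L$ unchanged, and a free step adds $3h$. If $L_j$ is the value at the start of round $j$, that round has at most $L_j/\lambda$ runs. Therefore

$$L_{j+1}\le L_j\left(1+\frac{6A}h+2^{1-j}\right),\qquad\text{so}\qquad L_j\le6e^4hNe^{6Aj/h}.$$

An open member can exist at the start of round $j$ only if $3h2^j\le L_j$. When $6A/h\le\frac12\log2$, this forces $2^{j/2}\le2e^4N$. So all members are sealed after $O(1+\log N)$ rounds, and the bound on $L_j$ proves the lemma. $\square$

## Appendix C. Proof of Proposition 1

**Initial solution.** Take the diamonds of Lemma 2, and fix their chains and families at every level of the recursion. Any two diamonds in the resulting collection are disjoint, or one lies in the core of the other. For each diamond, define three sets of sites by their depth $\delta$:

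- the *wall*, where $h<\delta\le2h$;
- the *belt*, where $-h/2\le\delta\le h$;
- the *rim*, where $\delta\in\{0,1\}$.

Every belt lies in $U$ and meets no wall of the collection. The rim of a diamond of radius $r$ is connected and has at most $8r$ sites. A site of depth $\delta$ has two *outward* neighbors of depth $\delta-1$, one horizontal and one vertical. Its other two neighbors have depth $\delta$ or $\delta+1$.

Set $\theta_z=1/6$ on the walls and outside $U$, and $\theta_z=\theta_0$ elsewhere. Let $\mathbf g$ solve $g_k=1$ and

$$g_z=\theta_z(\mathbf{Wg})_z\tag{4}$$

for $z\ne k$. Its Neumann series shows that it is positive.

Call a vector *admissible* at $z$ if

$$\tfrac16|(\mathbf{Wg})_z|\le|g_z|\le\theta_0|(\mathbf{Wg})_z|.$$

At such a site one can take $\rho_z=g_z/(\mathbf{Wg})_z$, or $\rho_z=1/6$ if both terms vanish. The aim is to make $\mathbf g$ vanish on $Z$ while keeping it admissible.

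Let $\omega(D)$ be the logarithm of the ratio of the largest to the smallest value of $\mathbf g$ at depth $h$ in $D$. Two sites of this depth can be joined by moving horizontally outward for $h$ steps, following the rim, and moving horizontally inward. The path has length at most $11r$. Apply Lemma 1 with $\Omega$ equal to the belt. It gives

$$\omega(D)\le C_2(\log h+11r/h)\tag{5}$$

whenever (4) holds on the belt and $\mathbf g$ is positive on the belt and its neighbors. In particular, (5) holds for the diamonds of Lemma 2. It is therefore enough to prove the following.

**Claim.** *Let $D$ be one of the sealed diamonds in the recursion. Suppose that $\mathbf g$ is positive on $D$, satisfies (4) at depths at least $h$, and satisfies (5). Then $\mathbf g$ can be changed, only at depths greater than $h$, so that it vanishes on $Z\cap D$ and is admissible at all depths at least $h$.*

Such a change does not affect the equations at depths below $h$, so changes in disjoint diamonds do not interfere. The claim is proved by induction on the radius, treating the chain $D_0,D_1,\dots$ in order. Suppose that $D_i$ has been reached, with $\mathbf g$ positive on $D_i$ and satisfying (4) at depths at least $h$. Depths now refer to $D_i$.

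**Crossing a wall.** Write $\omega_i=\omega(D_i)$. Let $\mu$ be the minimum of $\mathbf g$ at depth $h$, and put $F=\mu5^{-h}$. The maximum principle and $\theta=1/6$ on the wall give

$$g_z\le\mu e^{\omega_i}6^{-j}\quad\text{at depths at least }h+j,\qquad0\le j\le h.\tag{6}$$

Define $f_z=0$ at depths at most $h$, and $f_z=\mu5^{h-\delta}$ on the wall. At depths greater than $2h$, let $\mathbf f$ solve (4) with these boundary values, so that $0\le f_z\le F$ there. The vector $\mathbf f$ is constant on each layer of the wall and decays more slowly than the bound (6).

The sum $\mathbf g'=\mathbf g+\mathbf f$ satisfies (4) at depths greater than $2h$. It is also admissible at the remaining depths:

- At depth $h$, $g'_z=g_z$ and $0\le(\mathbf{Wf})_z\le\mu/5\le g_z/5$. Hence $(\mathbf{Wg}')_z/g_z'$ lies between $1/\theta_0$ and $1/\theta_0+1/5$.
- At depth $h+1$, $(\mathbf{Wg})_z=6g_z\ge\mu/2=\frac52f_z$ and $0\le(\mathbf{Wf})_z\le f_z$. Hence $\frac{30}{17}g'_z\le(\mathbf{Wg}')_z\le6g'_z$.
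- At depths $h+2,\dots,2h$, $(\mathbf{Wg})_z=6g_z$ and $\frac52f_z\le(\mathbf{Wf})_z\le3f_z$. Hence $\frac52g'_z\le(\mathbf{Wg}')_z\le6g_z'$.

**Case 1: $e^{\omega_i}\le(6/5)^{h-1}$.** At depth $2h$, overwrite $\mathbf g'$ by $F$ in even columns and $-F$ in odd columns. Set it to zero at all greater depths. By (6), $5F\le g_z'\le10F$ at depth $2h-1$. Admissibility needs to be checked again only at depths at least $2h-1$:

- At depth $2h-1$, overwriting can only decrease $(\mathbf{Wg}')_z$, so it remains at most $6g'_z$. The outward neighbors have values at least $25F$, and the other two at least $-F$. Thus $(\mathbf{Wg}')_z\ge12F\ge\frac65g_z'$.
- At depth $2h$, $|g_z'|=F$ and $2F\le(\mathbf{Wg}')_z\le\frac{11}2F$.
- At greater depths, $g'_z=(\mathbf{Wg}')_z=0$. At depth $2h+1$ this holds because the two outward neighbors lie in adjacent columns and cancel.

The new vector vanishes on $D_i^\circ$, which contains $Z\cap D_i$. The treatment of the chain ends here.

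**Case 2: $e^{\omega_i}>(6/5)^{h-1}$ and $i<q$.** Replace $\mathbf g$ by $\mathbf g'$. By (6), its values at depth $2h$ satisfy

$$F\le g_z\le F\{1+e^{\omega_i}(5/6)^h\}\le2Fe^{\omega_i}(5/6)^{h-1}\le Fe^{\omega_i-h/6},\tag{7}$$

since $\log(6/5)>1/6$ and $h$ is large. The maximum principle extends the upper bound to all greater depths.

Take a site of depth $h$ in $D_{i+1}$. Move horizontally away from the center of $D_{i+1}$ until depth $2h$ in $D_i$ is reached. Wherever this segment crosses a member of $\mathcal F_i$, follow the rim of that member instead. The centers of $D_i$ and $D_{i+1}$ are at most $r_i-r_{i+1}$ apart, so the length of the path is at most

$$h+2(r_i-r_{i+1})+8(r_i-r_{i+1})\le11(r_i-r_{i+1}).$$

Let $\Omega$ consist of the sites of depth greater than $2h$ in $D_i$ and depth at most $h$ in every child. On this set $\theta=\theta_0$. During the first $h$ steps of the path, the depth in $D_{i+1}$ falls by one per step. During the last $h$ steps, the same is true of the depth in $D_i$. Before the last $h$ steps the path lies in $D_i^\circ$, and after the first $h$ it has depth at most 1 in every child.

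Lemma 1 therefore applies, and bounds $\mathbf g$ from below at the starting site. Combining this with (7) and $C_2\log h\le h/12$ gives

$$\omega_{i+1}\le\omega_i-\frac h{12}+\frac{11C_2(r_i-r_{i+1})}h.\tag{8}$$

The belts of the members of $\mathcal F_i$ lie at depths greater than $2h$ in $D_i$, so these members satisfy (5). Apply the induction hypothesis to each of them. This leaves $\mathbf g$ unchanged on $D_{i+1}$ and makes it vanish on $Z\cap(D_i\setminus D_{i+1})$. Then continue with $D_{i+1}$.

**Termination.** If Case 2 occurs for all $i<q$, then (5), (8) and $q\ge264C_2r/h^2$ give

$$\omega_q\le\frac h{12}+\frac{22C_2r}h-\frac{qh}{12}\le\frac h{12}\le(h-1)\log\frac65.$$

Hence Case 1 occurs at the latest for $i=q$. This proves the claim and Proposition 1. $\square$

## References

Aquaro, M., Bailey, N., Pesaran, M.H., 2021. Estimation and inference for spatial models with heterogeneous coefficients: an application to US house prices. *Journal of Applied Econometrics* 36, 18–44.

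Ata, B., Belloni, A., Candogan, O., 2018. Latent agents in networks: estimation and targeting. arXiv:1808.04878.

Cliff, A.D., Ord, J.K., 1973. *Spatial Autocorrelation*. Pion.

Cruz, N.A., Romero, D.A., Melo, O.O., 2025. SAR models with specific spatial coefficients and heteroskedastic innovations. arXiv:2502.15580.

Fernández-Bertolin, A., Vega, L., 2017. Uniqueness properties for discrete equations and Carleman estimates. *Journal of Functional Analysis* 272. arXiv:1509.08545.

Goemans, M.X., Williamson, D.P., 1995. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24, 296–317.

Gravier, S., 2002. Total domination number of grid graphs. *Discrete Applied Mathematics* 121, 119–128.

Hendrickx, J.M., Gevers, M., Bazanella, A.S., 2019. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control* 64. arXiv:1803.05885.

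Lawler, G.F., 1991. *Intersections of Random Walks*. Birkhäuser.

LeSage, J.P., Pace, R.K., 2004. Models for spatially dependent missing data. *Journal of Real Estate Finance and Economics* 29, 233–254.

Lyons, R., Peres, Y., 2016. *Probability on Trees and Networks*. Cambridge University Press.

Peng, S., 2019. Heterogeneous endogenous effects in networks. arXiv:1908.00663.

Peyerimhoff, N., Täufer, M., Veselić, I., 2017. Unique continuation principles and their absence for Schrödinger eigenfunctions on combinatorial and quantum graphs and in continuum space. arXiv:1702.05299.

Sandier, E., 1998. Lower bounds for the energy of unit vector fields and applications. *Journal of Functional Analysis* 152, 379–403.

Tsiamis, A., Pappas, G.J., 2021. Linear systems can be hard to learn. arXiv:2104.01120.

van Waarde, H.J., Tesi, P., Camlibel, M.K., 2020. Necessary and sufficient topological conditions for identifiability of dynamical networks. *IEEE Transactions on Automatic Control* 65. arXiv:1807.09141.

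Wang, W., Lee, L.-F., 2013. Estimation of spatial autoregressive models with randomly missing data in the dependent variable. *Econometrics Journal* 16, 73–102.
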